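\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title[Rates of overlap synchronisation]{Rates and threshold for overlap synchronisation in multipartite random energy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a family of GREMs with Gaussian couplings between their levels, we bound the distance of the joint law of the overlaps from the synchronised one. The bounds hold in finite volume, at every temperature and for any number of levels. The leading term of the finest bound is attained by two weakly coupled REMs. For a fixed number of levels of exponential size, with all levels of different species coupled, it follows that extensive couplings synchronise the overlaps exponentially fast in the volume, and that any diverging coupling variance suffices for synchronisation. If two species are frozen, divergence is also necessary.

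\vspace{0.5cm}
\noindent{\bf MSC:} 82B44, 60G15, 60K35.
\end{abstract}

\pagestyle{plain}
\maketitle

\section{Introduction}

The overlaps of a multipartite spin glass are called {\em synchronised} when all of them are nondecreasing functions of a single random variable. Franz, Parisi and Virasoro \cite{FPV} found this behaviour in coupled random energy models (REMs), and Panchenko \cite{pan} proved it for perturbed multi-species Sherrington-Kirkpatrick models. Genovese and Tantari \cite{GT} obtained it, in the thermodynamic limit and without a rate, for generalised random energy models (GREMs) with a fixed number of levels and couplings of variance proportional to the volume.

Here we replace their limit theorem by inequalities valid for every finite system. These tell how strong the couplings must be, and bound the error at any given strength.

We use the following version of the model. There are $M\geq2$ species. A configuration of species $\kappa$ is a leaf of a tree with $K_\kappa$ levels, in which each vertex of level $j-1$ has $n_{\kappa,j}\geq2$ children. Let $\Sigma$ be the product of the $M$ sets of leaves, and let $\ell_{\kappa,j}(\s)$ be the ancestor of $\s\in\Sigma$ at level $j$ of the $\kappa$-th tree. We absorb the temperature in the coefficients and write $X=-\beta H$ as
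\begin{equation}\label{eq:X}
X(\s):=\sum_{\kappa}\sum_{j=1}^{K_\kappa}\sqrt{v^{\kappa}_j}\,J^{(\kappa,j)}_{\ell_{\kappa,j}(\s)}
+\sum_{\kappa<\kappa'}\sum_{j=1}^{K_\kappa}\sum_{k=1}^{K_{\kappa'}}\sqrt{v^{\kappa\kappa'}_{jk}}\,J^{(\kappa,j)(\kappa',k)}_{\ell_{\kappa,j}(\s)\,\ell_{\kappa',k}(\s)}\,.
\end{equation}
The $J$'s are independent standard Gaussians. The variances $v$ are arbitrary nonnegative numbers, and $V$ denotes their sum. The terms of the second sum are the {\em couplings}. The Gibbs measure is $G(\s):=e^{X(\s)}/\sum_{\s'}e^{X(\s')}$, and $P:=\E\,G^{\otimes2}$ is the averaged law of two replicas. Their overlaps are
$$
\tau_\kappa:=\max\{j\geq0\,:\,\ell_{\kappa,j}(\s)=\ell_{\kappa,j}(\s')\}\,,\qquad q_\kappa:=q^{(\kappa)}_{\tau_\kappa}\,,
$$
for given numbers $0=q^{(\kappa)}_0<\dots<q^{(\kappa)}_{K_\kappa}=1$. With $x_\kappa(q):=P(q_\kappa\leq q)$ and $\upsilon$ uniform on $[0,1]$, synchronisation is the identity
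\begin{equation}\label{eq:sync}
(q_1,\dots,q_M)\overset{d}{=}\big(x_1^{-1}(\upsilon),\dots,x_M^{-1}(\upsilon)\big)\,.
\end{equation}
The largest difference between the joint tails of its two sides is
$$
\Delta:=\max_{j_1,\dots,j_M\geq0}\Big[\min_\kappa P(\tau_\kappa\geq j_\kappa)-P(\tau_1\geq j_1,\dots,\tau_M\geq j_M)\Big]\,.
$$
To two levels $j,k\geq1$ of species $\kappa<\kappa'$ we associate the variance $t:=v^{\kappa\kappa'}_{jk}$ of their coupling and
\begin{gather*}
D:=\min\big\{P(\tau_\kappa\geq j),P(\tau_{\kappa'}\geq k)\big\}-P(\tau_\kappa\geq j,\tau_{\kappa'}\geq k)\,,\\
\delta:=\big|P(\tau_\kappa\geq j)-P(\tau_{\kappa'}\geq k)\big|\,,\qquad m:=1-P(\tau_\kappa\geq j,\tau_{\kappa'}\geq k)\,.
\end{gather*}
A union bound, starting from the species that attains the minimum in $\Delta$, gives
\begin{equation}\label{eq:DD}
\max D\leq\Delta\leq(M-1)\max D\,,
\end{equation}
where the maxima run over all pairs of levels. It is therefore enough to estimate $D$, which is the content of the main theorem.

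\begin{theorem}\label{TH1}
There are absolute constants $C,c>0$ such that, for every model \eqref{eq:X} and every pair of levels with $t>0$:
\begin{enumerate}
\item[i)] $\displaystyle D\leq\frac{C}{mt}\,e^{-c\,\delta mt}$, and $\displaystyle D\leq \frac{C}{\sqrt t}$;
\item[ii)] $\displaystyle D\leq C\exp\Big(-c\,\frac{m^2t^2}{V}\Big)$;
\item[iii)] for every $\e\in(0,1)$,
\begin{equation}\label{eq:sharp}
D\leq\frac{\delta}{e^{(1-\e)\delta mt/2}-1}+C\sqrt{1+t}\;e^{-c\,\e^2m^2t}\,.
\end{equation}
\end{enumerate}
\end{theorem}

Throughout, $\delta/(e^{\delta w}-1)$ means $1/w$ when $\delta=0$. The first term of \eqref{eq:sharp} is optimal: Theorem \ref{TH4} below shows that two coupled REMs attain it asymptotically, with $\e=0$, when $t\to\infty$ at fixed $\delta t$. In the usual scaling we obtain the exact threshold for synchronisation.

\begin{theorem}\label{TH2}
Fix $M$, the $K_\kappa$, and numbers $\gamma_{\kappa,j}>0$, $\bar v^\kappa_j\geq0$, $\bar v^{\kappa\kappa'}_{jk}>0$. For $0<s_N\leq N$ let
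$$
\log n_{\kappa,j}=N(\gamma_{\kappa,j}+o(1))\,,\qquad v^\kappa_j=N\bar v^\kappa_j\,,\qquad v^{\kappa\kappa'}_{jk}=s_N\bar v^{\kappa\kappa'}_{jk}\,.
$$
Then for large $N$, with $C,c>0$ depending on the fixed parameters,
$$
\Delta\leq C\min\big\{s_N^{-1},\,e^{-cs_N^2/N}\big\}\,.
$$
Assume in addition that two species are frozen, in the sense that $\liminf_NP^0(\tau_\kappa\geq1)>0$ for two values of $\kappa$, where $P^0$ refers to the model without couplings. Then $\Delta\geq ce^{-Cs_N}$ for large $N$, and so $\Delta\to0$ if and only if $s_N\to\infty$.
\end{theorem}

The theorem of \cite{GT}, where the coefficients are tacitly nonzero, says that $\Delta\to0$ for $s_N=N$. In that case Theorem \ref{TH2} gives $\Delta\leq Ce^{-cN}$ at every temperature, the critical ones included. The number of levels may also grow, and then no single coupling needs to be large.

\begin{theorem}\label{TH3}
Fix $M$ and let all the other parameters depend on $N$. Suppose that for all $\kappa<\kappa'$ and all nonempty open intervals $I,I'\subset(0,1)$
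$$
\sum_{j\,:\,q^{(\kappa)}_j\in I}\ \sum_{k\,:\,q^{(\kappa')}_k\in I'}v^{\kappa\kappa'}_{jk}\longrightarrow\infty\,.
$$
Then every limit law of $(q_1,\dots,q_M)$ satisfies \eqref{eq:sync}, with $x_\kappa$ its marginal distribution functions.
\end{theorem}

The proof in \cite{GT} relies on the work of Bolthausen and Kistler \cite{BK1,BK2}, who found the free energy of non-hierarchical GREMs and, under an irreducibility assumption, their limiting Gibbs measure. All variances are extensive there. The closest result for weak couplings is due to Arguin and Kistler \cite{AK}. They showed that two REMs with different freezing points become ultrametric at low temperature once the coupling variance is a large enough multiple of $\log N$. They expected this scale to be optimal for the extremal process \cite[Remark 4.3]{AK}; Theorem \ref{TH2} shows that it is not the threshold for the law of the overlaps. Franz, Parisi and Ricci-Tersenghi \cite{FPR} recently studied the dependence on the coupling strength by physical and numerical arguments, and we compare with their findings in Section \ref{sec:model}. For a finitary form of Panchenko's theorem, based on approximate Ghirlanda-Guerra identities and compactness, see Mourrat \cite{Mou}.

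We need neither the free energy nor those identities. The main tool is Pr\'ekopa's theorem \cite{Pre}, applied to the mean Gibbs weight of one configuration. A different use of Gaussian convexity in spin glasses can be found in Chen \cite{Chen}.

\section{More on the Model}\label{sec:model}

Before the proofs we test the bounds on bipartite models. The smallest one has $K_1=K_2=1$, $n_{1,1}=n_{2,1}=2$ and only the coupling term. Its four energies are i.i.d., so $D=m/3$. By Gaussian integration by parts, $m\sqrt t$ is the mean of the variable $J$ attached to a Gibbs sample. As $t\to\infty$ this tends to the expected maximum of four standard Gaussians. Hence the uniform rate $t^{-1/2}$ in Theorem \ref{TH1} cannot be improved.

Next we consider two large frozen GREMs with couplings of bounded variance. Take $M=2$ and
$$
K_1=K_2=K\,,\qquad n_{\kappa,j}=2^N\,,\qquad v^\kappa_j=\frac{2N\log2}{(\zeta^\kappa_j)^2}\,,\qquad 0<\zeta^\kappa_1<\dots<\zeta^\kappa_K<1\,,
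$$
and let $N\to\infty$ with the $v^{12}_{jk}$ fixed. Recall the Ruelle cascade with parameters $\zeta_1<\dots<\zeta_K$ \cite{Rue}. The children of each vertex of level $j-1$ carry the points of an independent Poisson process of intensity $\zeta_js^{-\zeta_j-1}ds$ on $(0,\infty)$. The weight of a leaf is proportional to the product of the points along its path. We quote the following facts, which are needed only for Theorem \ref{TH4}. The first is from \cite{BoK}; for the others see \cite{BS} and \cite[Chapter 2]{book}.

\begin{known}[Bovier and Kurkova; Bolthausen and Sznitman]\
\begin{enumerate}
\item[a)] Without couplings, the overlaps of any finite number of replicas of the $\kappa$-th GREM converge in law to those of the cascade with parameters $(\zeta^\kappa_j)$. In this cascade $P(\tau_\kappa<j)=\zeta^\kappa_j$.
\item[b)] Attach independent marks to the vertices of a cascade, with one law for each level. Multiply the weight of each leaf by a positive integrable function $F$ of the marks on its path, and normalise. Then the averaged law of the overlap is unchanged.
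\item[c)] If $K=1$, the new weights in decreasing order have the same law as the old ones. Their marks are i.i.d. and independent of them, with law tilted by $F^{\zeta_1}/\E F^{\zeta_1}$.
\end{enumerate}
\end{known}

Let $Y$ be the sum of the couplings and $\langle\cdot\rangle_0$ the uncoupled Gibbs average. For an event $A$ determined by the overlaps,
$$
P(A)=\E\Big[\big\langle 1_A\,e^{Y(\s)+Y(\s')}\big\rangle_0\big/\big\langle e^{Y}\big\rangle_0^2\Big]\,.
$$
This passes to the limit by a standard argument. Replacing $Y$ by its truncation $Y_L$ at $\pm L$ changes the right-hand side by at most $4\,\E[\langle|e^Y-e^{Y_L}|\rangle_0\langle e^{-Y}\rangle_0]$. By Cauchy-Schwarz this vanishes as $L\to\infty$, uniformly in the uncoupled measure. After truncation, we approximate $s^{-2}$ by polynomials on $[e^{-L},e^L]$ and integrate $Y$. Only functions of the overlaps of finitely many uncoupled replicas remain, and a) applies.

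Thus the law of $(\tau_1,\tau_2)$ converges to that of the {\em coupled cascades}: the product of two independent cascades, reweighted by $e^Y$. Conditioning on either cascade and applying b) to the other shows that in this limit
\begin{equation}\label{eq:marg}
P(\tau_\kappa<j)=\zeta^\kappa_j
\end{equation}
for all values of the couplings.

\begin{theorem}\label{TH4}
Let $\zeta\in(0,1)$. The coupled cascades have the following properties.
\begin{enumerate}
\item[i)] Let $K=1$, $v^{12}_{11}=t$, $\zeta^1_1=\zeta$ and $\zeta^2_1=\zeta+y/t$, with $y\geq0$ fixed. Then $\delta=y/t$ and, as $t\to\infty$,
$$
m\to\zeta\,,\qquad tD\to\frac{y}{e^{\zeta y/2}-1}\,.
$$
\item[ii)] Let $q^{(\kappa)}_j=j/K$, $\zeta^\kappa_j=\zeta j/K$ and $v^{12}_{jk}=z/K^2$, so that $Y$ has covariance $zq_1q_2$. Then, with $C$ absolute, for all $K\geq1$ and $z>0$,
$$
\int(q_1-q_2)^2\,dP\leq C\zeta^{-1/3}z^{-2/3}\,.
$$
\end{enumerate}
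\end{theorem}

The quantity in ii) is a $K$-level version of the locking function of \cite[Eqs. (35) and (37)]{FPR}. For a linear $x(q)$, those authors estimate numerically a decay $z^{-1/2}$, up to logarithms or small powers. With the weights $e^Y$, part ii) proves a faster decay, uniformly in $K$. Their simulations use the variant with weights $\cosh Y$, which we do not treat, and we do not claim that $2/3$ is the exact exponent.

\section{Proof}

The argument has two parts. First we show that a typical Gibbs sample cannot have both a heavy set of neighbours agreeing with it only in the first species and a heavy set agreeing with it only in the second. Log-concavity then turns this statement on three replicas into one on two replicas. Except in the proof of Theorem \ref{TH2}, $C$ and $c$ are absolute constants that may change from line to line.

\subsection{Planting a configuration}

Write $\PP$ for the law of the $J$'s. The product of the automorphism groups of the trees acts transitively on $\Sigma$, preserves the overlaps and permutes the $J$'s. Hence $\E G(\s)=1/|\Sigma|$. We fix $\s_0\in\Sigma$ and define the probability measure
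$$
d\Q:=|\Sigma|\,G(\s_0)\,d\PP\,.
$$
If $F(\s,J)\geq0$ is invariant under the joint action of the group, then
\begin{equation}\label{eq:plant}
\E\sum_\s G(\s)F(\s,J)=\E_\Q F(\s_0,J)\,.
\end{equation}
In particular, if $J$ has law $\Q$ and $\s$ is drawn from $G$, the overlaps of $(\s_0,\s)$ have their law under $P$. For $h\in\R^\Sigma$ set
$$
\Psi(h):=|\Sigma|\,\E\,\frac{e^{X(\s_0)+h(\s_0)}}{\sum_\s e^{X(\s)+h(\s)}}=\E_\Q\,\frac{e^{h(\s_0)}}{\sum_\s G(\s)e^{h(\s)}}\,.
$$

\begin{lemma}\label{L1}
The function $\log\Psi$ is concave, and
\begin{equation}\label{eq:tangent}
\log\Psi(h)\leq h(\s_0)-\E_\Q\sum_\s G(\s)h(\s)\,.
\end{equation}
\end{lemma}

\begin{proof}
The logarithm of the first integrand is a linear function of $(J,h)$ minus a convex one, and the Gaussian density is log-concave. By Pr\'ekopa's theorem \cite{Pre}, integrating a log-concave function over some of its variables gives a log-concave function. Since $\Psi(0)=1$, \eqref{eq:tangent} is the tangent inequality at $h=0$.
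\end{proof}

We identify a vertex of a tree with the set of configurations descending from it. Take $h=0$ on $\ell_{\kappa,j}(\s_0)$ and $h=-u$ elsewhere. Then \eqref{eq:plant} and \eqref{eq:tangent} bound the number of heavy vertices:
\begin{equation}\label{eq:count}
\E\sum_r\frac{G(r)}{G(r)+e^{-u}}\leq e^{uP(\tau_\kappa<j)}\,,\qquad u\geq0\,,
\end{equation}
where $r$ runs over level $j$ of the $\kappa$-th tree.

\subsection{Rows and columns}

Call the two species under consideration $1$ and $2$, and write $v_{jk}:=v^{12}_{jk}$. In view of Theorems \ref{TH3} and \ref{TH4} we work with blocks of levels. For $i=1,2$ fix $1\leq a_i\leq b_i\leq K_i$ and put
\begin{gather*}
t:=\sum_{j=a_1}^{b_1}\sum_{k=a_2}^{b_2}v_{jk}\,,\qquad A_1:=\{\tau_1\geq b_1,\ \tau_2<a_2\}\,,\qquad A_2:=\{\tau_1<a_1,\ \tau_2\geq b_2\}\,,\\
p_i:=P(A_i)\,,\qquad D:=\min(p_1,p_2)\,,\qquad\delta:=|p_1-p_2|\,,\\
m:=1-P(\tau_1\geq a_1,\tau_2\geq a_2)\,,\qquad m_i:=P(\tau_i<b_i)\,,\qquad\bar m:=\max(m,m_1,m_2)\,.
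\end{gather*}
We assume $t>0$. The events $A_1,A_2$ are disjoint and $p_1+p_2\leq m$, so $D\leq m/2$ and $\delta\leq m$. For a single pair of levels, that is $a_i=b_i$, the numbers $t,D,\delta,m$ are those of the Introduction and $\bar m=m$.

A {\em row} is a vertex of level $b_1$ of the first tree, a {\em column} is a vertex of level $b_2$ of the second, and a {\em cell} is the intersection of a row and a column. The set $\{\s':(\s,\s')\in A_i\}$ depends only on the cell $\chi$ of $\s$, and we call it $A_i(\chi)$. Note that $A_1(\chi)$ lies in the row of $\chi$ and $A_2(\chi)$ in its column. For $u_1,u_2\geq0$ let
$$
\rho_i(\chi):=G(A_i(\chi))\,,\qquad\phi_i(\chi):=\min\{1,e^{u_i}\rho_i(\chi)\}\,.
$$
We omit $\chi$ when it is the cell of $\s_0$. Thus $\E_\Q\rho_i=p_i$.

\begin{lemma}\label{L2}
If $\e\in(0,1)$ and $m_1u_1+m_2u_2\leq(1-\e)m^2t/2$, then $\E_\Q[\phi_1\phi_2]\leq9e^{-\e^2m^2t/32}$.
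\end{lemma}

\begin{proof}
For $(j,k)$ in the block, let $J^{jk}_\chi$ be the coupling variable of the levels $j,k$ that is shared by the configurations of $\chi$. Set
$$
g_\chi:=t^{-1/2}\sum_{j,k}\sqrt{v_{jk}}\,J^{jk}_\chi\,,\qquad\theta:=(1-\e/4)\,m\sqrt t\,,\qquad\omega:=\e^2m^2t/32\,.
$$
Under $\PP$ each $g_\chi$ is a standard Gaussian. We first show that in the planted cell it is large. For $\lambda\geq0$ a Gaussian shift gives $\E_\Q e^{-\lambda g}=e^{\lambda^2/2}\Psi(h)$, where
$$
h(\s)=-\lambda t^{-1/2}\sum_{j,k}v_{jk}1_{\{\tau_1(\s_0,\s)\geq j,\ \tau_2(\s_0,\s)\geq k\}}\,.
$$
Since $1-P(\tau_1\geq j,\tau_2\geq k)\geq m$ in the block, \eqref{eq:tangent} gives $\Psi(h)\leq e^{-\lambda m\sqrt t}$. Markov's inequality with $\lambda=\e m\sqrt t/4$ yields
\begin{equation}\label{eq:g}
\Q(g\leq\theta)\leq e^{-\omega}\,.
\end{equation}

Let $L_i:=\lceil e^{m_iu_i+\omega}\rceil$. Let $E_\chi$ be the event that fewer than $L_1$ rows other than that of $\chi$ have Gibbs weight at least $\rho_1(\chi)$, and fewer than $L_2$ columns other than that of $\chi$ have weight at least $\rho_2(\chi)$.

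On $E_\chi$, fewer than $L_1$ other rows are at least as heavy as the row of $\chi$. At most $L_1$ rows have this property, as one sees by looking at the lightest of them. The same holds for columns, so $\sum_\chi1_{E_\chi}\leq L_1L_2$.

The event $E_\chi$ can be written in terms of the unnormalised weights $e^X$. These are nondecreasing in the variables $J^{jk}_\chi$, and on $A_1(\chi)\cup A_2(\chi)$ they do not depend on them. So $E_\chi$ is decreasing in these variables, while $\{g_\chi>\theta\}$ is increasing. By the Harris inequality \cite{Har}, conditionally on the other $J$'s, the two events are negatively correlated. Hence
\begin{equation}\label{eq:harris}
\sum_\chi\PP(g_\chi>\theta,\,E_\chi)\leq L_1L_2\,e^{-\theta^2/2}\leq4e^{2\omega-\e m^2t/4}\leq4e^{-\omega}\,,
\end{equation}
where we used the hypothesis and $\theta^2\geq(1-\e/2)m^2t$.

Finally, let $U_1:=\sum_r\min\{1,e^{u_1}G(r)\}$, summed over rows, and define $U_2$ likewise with $u_2$ and columns. By \eqref{eq:count}, $\E U_i\leq2e^{m_iu_i}$. Outside $E_\chi$ we have $U_i\geq L_i\phi_i(\chi)$ for some $i$, hence $\phi_1(\chi)\phi_2(\chi)\leq U_1/L_1+U_2/L_2$. Using \eqref{eq:plant},
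$$
\E_\Q[\phi_1\phi_2]=\E\sum_\chi G(\chi)\phi_1(\chi)\phi_2(\chi)\leq\Q(g\leq\theta)+\sum_\chi\PP(g_\chi>\theta,\,E_\chi)+\frac{\E U_1}{L_1}+\frac{\E U_2}{L_2}\,.
$$
By \eqref{eq:g} and \eqref{eq:harris} this is at most $9e^{-\omega}$.
\end{proof}

\subsection{From three replicas to two}

We restrict $\Psi$ to fields equal to $u_i\geq0$ on the set $A_i$ of the planted cell, and to zero elsewhere. With $\alpha_i:=(e^{u_i}-1)\rho_i$ this gives the log-concave function
$$
\Psi(u_1,u_2)=\E_\Q\,\frac1{1+\alpha_1+\alpha_2}\,.
$$
Put $y_i(u_i):=\E_\Q[\alpha_i/(1+\alpha_i)]$. Then $y_i(0)=0$ and $y_i'(0)=p_i$. The function $1-y_i$ is the restriction of $\Psi$ to an axis, so by log-concavity
\begin{equation}\label{eq:decay}
1-y_i(u+s)\leq e^{-p_is}\,(1-y_i(u))\,,\qquad u,s\geq0\,.
\end{equation}
We split $\Psi=S+R$, where
$$
S:=1-y_1(u_1)-y_2(u_2)\,,\qquad R:=\E_\Q f(\alpha_1,\alpha_2)\,,\qquad f(\alpha_1,\alpha_2):=\int_0^{\alpha_1}\!\!\int_0^{\alpha_2}\frac{2\,ds\,ds'}{(1+s+s')^3}\,.
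$$
Since $\alpha_2/(1+\alpha_1+\alpha_2)\leq\phi_2$, the partial derivatives of $f$ satisfy
$$
0\leq f_{1}\leq\frac{2\phi_2}{(1+\alpha_1)^2}\,,\qquad|f_{11}|\leq\frac{6\phi_2}{(1+\alpha_1)^3}\,,\qquad0\leq f_{12}\leq\frac{2}{(1+\alpha_1)(1+\alpha_2)}\,,
$$
and symmetrically in the indices. The first two derivatives of $\alpha_i$ in $u_i$ equal $e^{u_i}\rho_i$, and $\alpha_i\leq e^{u_i}\rho_i\leq(1+\alpha_i)\phi_i$. It follows that $0\leq y_i'\leq1$ and $|y_i''|\leq1$. Writing $\partial:=\partial_{u_2}-\partial_{u_1}$, it also follows that at any point where $\E_\Q[\phi_1\phi_2]\leq\eta$,
\begin{equation}\label{eq:R}
0\leq R\leq2\eta\,,\qquad|\partial R|\leq4\eta\,,\qquad|\partial^2R|\leq20\eta\,,\qquad S\geq-2\eta\,.
\end{equation}

\begin{lemma}\label{L3}
For every block, $\displaystyle D\leq\frac{C\bar m}{m^2t}\exp\Big(-c\,\frac{\delta m^2t}{\bar m}\Big)$.
\end{lemma}

\begin{proof}
Take $u_1=u_2=u:=m^2t/(8\bar m)$. Lemma \ref{L2} with $\e=1/2$ gives \eqref{eq:R} for $\eta:=9e^{-m^2t/128}$. From $S\geq-2\eta$ and \eqref{eq:decay} we get
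$$
e^{-p_1u}+e^{-p_2u}\geq1-2\eta\,.
$$
Suppose $\eta\leq1/8$. Then $e^{-Du}\geq3/8$, so $Du<1$ and
$$
Du/2\leq1-e^{-Du}\leq e^{-\delta u}+2\eta\leq19\,e^{-\delta u/16}\,,
$$
the last step because $\delta\leq\bar m$. If $\eta>1/8$, then $m^2t\leq C$, and the claim follows from $D\leq\bar m/2$ and $\delta\leq\bar m$.
\end{proof}

For the optimal leading term we use the concavity of $\log\Psi$ in the direction $\partial$. The mechanism recalls a theorem of Debreu and Koopmans \cite{DK}: if a sum of nonconstant functions of separate variables is quasiconvex, then all but at most one of them are convex.

\begin{lemma}\label{L4}
Let $w,\eta>0$, and suppose that $\E_\Q[\phi_1\phi_2]\leq\eta$ whenever $u_1+u_2\leq w+1$. Then
$$
D\leq\frac{\delta}{e^{\delta w}-1}+24\sqrt{\eta(w+1)}\,.
$$
\end{lemma}

\begin{proof}
By symmetry let $p_1=D+\delta$ and $p_2=D$. We may assume $\eta\leq1$ and $D\geq24\eta$, since otherwise the last term exceeds $D$. Let $\mathcal T$ be the triangle $u_1,u_2\geq0$, $u_1+u_2\leq w$.

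{\em Step 1: $S\geq D/4$ on $\mathcal T$.} At a point of $\mathcal T$ we have $(1-y_1)+(1-y_2)=1+S\geq1-2\eta$. Choose $i$ with $1-y_i(u_i)\geq1/2-\eta$. By \eqref{eq:decay}, increasing $u_i$ by one lowers $S$ by at least $(1-e^{-D})(1/2-\eta)$, and the new value is still at least $-2\eta$. As $D\leq1/2$, we have $1-e^{-D}\geq3D/4$. Hence $S\geq3D/8-3\eta\geq D/4$.

{\em Step 2: a differential inequality.} Log-concavity gives $\Psi\,\partial^2\Psi\leq(\partial\Psi)^2$. Using \eqref{eq:R} together with $0<\Psi\leq1$, $|\partial S|\leq1$ and $|\partial^2S|\leq2$, we find on $\mathcal T$
\begin{equation}\label{eq:S}
S\,\partial^2S=\Psi\,\partial^2\Psi-R\,\partial^2S-\Psi\,\partial^2R\leq(\partial S+\partial R)^2+24\eta\leq(\partial S)^2+48\eta\,.
\end{equation}
Define
$$
B_1:=y_1'+\delta y_1-p_1\,,\qquad B_2:=y_2'-\delta y_2-p_2\,.
$$
Both vanish at zero, and
$$
\partial S=B_1(u_1)-B_2(u_2)+\delta S\,,\qquad\partial^2S=-B_1'(u_1)-B_2'(u_2)+\delta\,\partial S\,.
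$$
Inserting this in \eqref{eq:S} and using Step 1, we obtain on $\mathcal T$ the implication
\begin{equation}\label{eq:B}
B_1(u_1)=B_2(u_2)\quad\Longrightarrow\quad B_1'(u_1)+B_2'(u_2)\geq-192\,\eta/D\,.
\end{equation}

{\em Step 3: a barrier.} Set $\lambda:=200\,\eta w/D$, and let $T_i\in(0,\infty]$ be the first time at which $B_i=-\lambda$. We claim that $T_1+T_2>w$. Suppose not. The mean value theorem, applied between $T_1$ and the last zero of $B_1$ before it, gives $u_1<T_1$ with $B_1(u_1)\in(-\lambda,0)$ and $B_1'(u_1)\leq-\lambda/w$. Let $u_2\in(0,T_2)$ be the first time at which $B_2$ takes the value $B_1(u_1)$. Then $B_2'(u_2)\leq0$ and $(u_1,u_2)\in\mathcal T$, which contradicts \eqref{eq:B}.

{\em Step 4: integration.} Choose $u_i\in[0,T_i]$ with $u_1+u_2=w$. Integrating $B_i\geq-\lambda$ over $[0,u_i]$ gives
$$
y_1(u_1)\geq(D+\delta-\lambda)\,\frac{1-e^{-\delta u_1}}{\delta}\,,\qquad y_2(u_2)\geq(D-\lambda)\,\frac{e^{\delta u_2}-1}{\delta}\,,
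$$
where the fractions are read as $u_1$ and $u_2$ if $\delta=0$. Therefore
$$
0<S\leq e^{-\delta u_1}\Big(1-(D-\lambda)\,\frac{e^{\delta w}-1}{\delta}\Big)\,,
$$
so $D\leq\delta/(e^{\delta w}-1)+\lambda$. Since $D\lambda=200\,\eta w$, one of $D$ and $\lambda$ is at most $\sqrt{200\,\eta w}$. In both cases the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{TH1}}

Here $\bar m=m$. Lemma \ref{L3} is then the first bound in i), and the second follows because $m\geq2D$.

For iii), let $w:=(1-\e)mt/2$. If $\e mt\geq4$, then $w+1\leq(1-\e/2)mt/2$. Lemma \ref{L2}, with $\e/2$ in place of $\e$, shows that Lemma \ref{L4} applies with $\eta=9e^{-\e^2m^2t/128}$. This gives \eqref{eq:sharp} with $C=72$ and $c=1/256$. If $\e mt<4$, the second term of \eqref{eq:sharp} with these constants exceeds one.

For ii) we use Maurey's concentration argument \cite{Mau}. The Lebesgue density $\psi$ of $\Q$ is the standard Gaussian density times a log-concave function, so
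$$
\psi\big((J+J')/2\big)\geq e^{|J-J'|^2/8}\sqrt{\psi(J)\psi(J')}\,.
$$
By the Pr\'ekopa-Leindler inequality, two Borel sets at distance at least $d$ satisfy $\Q(E)\Q(E')\leq e^{-d^2/4}$. Moreover $\log\rho_i$ is $2\sqrt V$-Lipschitz in $J$, because the gradient of each $X(\s)$ has norm $\sqrt V$.

Let $u:=mt/8$. By Lemma \ref{L2} with $\e=1/2$,
$$
\Q(\rho_1\geq e^{-u},\ \rho_2\geq e^{-u})\leq9e^{-m^2t/128}\,.
$$
If the right-hand side exceeds $1/3$, then $m^2t^2/V\leq m^2t\leq C$ and ii) is trivial. Otherwise $\Q(\rho_i<e^{-u})\geq1/3$ for some $i$. This event is at distance at least $u/(4\sqrt V)$ from $\{\rho_i>e^{-u/2}\}$, so
$$
D\leq\E_\Q\rho_i\leq e^{-u/2}+3e^{-u^2/(64V)}\,.
$$
Since $mt\geq m^2t^2/V$, part ii) follows.\qed

\subsection{Proof of Theorem \ref{TH2}}

We need a lower bound on $m$. Let $r$ be one of the $n:=n_{\kappa,1}$ vertices of level one of the $\kappa$-th tree. The covariance of $X$ is nonnegative, so $\E e^{X(\s')-X(\s)}\leq e^V$. By the inequality between the harmonic and arithmetic means,
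$$
\E\,\frac1{G(r)}\leq\frac1{|r|^2}\sum_{\s\in r}\sum_{\s'\in\Sigma}\E e^{X(\s')-X(\s)}\leq ne^V\,.
$$
For $j=1$ and $u=V+\log n$, Jensen's inequality then shows that the left-hand side of \eqref{eq:count} is at least $n/2$. Hence
\begin{equation}\label{eq:m}
P(\tau_\kappa=0)\geq\frac{\log(n/2)}{V+\log n}\,.
\end{equation}
In the scaling of the theorem $V\leq CN$. So for large $N$ every pair of levels has $m\geq c$ and $t\geq cs_N$. The upper bound on $\Delta$ follows from \eqref{eq:DD} and parts i) and ii) of Theorem \ref{TH1}.

For the lower bound, let $T\leq Cs_N$ be the sum of the coupling variances. Multiply the couplings by $\sqrt s$, with $s\in[0,1]$, and let $\langle\cdot\rangle_s$ be the resulting Gibbs average. For an event $A$ of two replicas, Gaussian integration by parts gives
$$
\frac{d}{ds}\E\langle1_A\rangle_s=\E\big\langle1_A\,(\Gamma_{12}-2\Gamma_{13}-2\Gamma_{23}+3\Gamma_{34})\big\rangle_s\geq-4T\,\E\langle1_A\rangle_s\,,
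$$
where $\Gamma_{ll'}\in[0,T]$ is the covariance of the sum of the couplings at replicas $l$ and $l'$. Thus $P(A)\geq e^{-4T}P^0(A)$. The species are independent under $P^0$. For the first levels of two frozen species, say $1$ and $2$, we get
$$
D\geq e^{-4T}\min\big\{P^0(\tau_1\geq1)P^0(\tau_2=0),\ P^0(\tau_1=0)P^0(\tau_2\geq1)\big\}\,.
$$
The minimum is bounded below for large $N$, by the hypothesis and by \eqref{eq:m} for the uncoupled model. We conclude by \eqref{eq:DD}.\qed

\subsection{Proof of Theorem \ref{TH3}}

Since $\bar m\leq1$ and $m\geq2D$, Lemma \ref{L3} gives $D^3\leq C/t$ for every block. Suppose that the support of a limit law contains two points $s,s'$ that are not comparable coordinatewise, say $s_1>s_1'$ and $s_2<s_2'$. Choose open intervals $I_1$ and $I_2$ with closures inside $(s_1',s_1)$ and $(s_2,s_2')$. Let $[a_i,b_i]$ be the set of levels $j$ with $q^{(i)}_j\in I_i$. Then
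$$
\{q_1>\sup I_1,\ q_2<\inf I_2\}\subset A_1\,,\qquad\{q_1<\inf I_1,\ q_2>\sup I_2\}\subset A_2\,.
$$
The sets on the left are open neighbourhoods of $s$ and $s'$, so $\liminf D>0$ along the convergent subsequence. This contradicts $t\to\infty$.

The support is therefore totally ordered. On it, any sets $\{q_\kappa\geq r_\kappa\}$, $\kappa=1,\dots,M$, are nested, so the probability of their intersection is the least of their probabilities. This is \eqref{eq:sync}.\qed

\subsection{Proof of Theorem \ref{TH4}}

The law of $(\tau_1,\tau_2)$ converges as $N\to\infty$, and $m>0$ in the limit by \eqref{eq:marg}. Hence \eqref{eq:sharp} and Lemma \ref{L3} hold for the coupled cascades.

\smallskip
{\em Part i).} Write $\zeta':=\zeta+y/t$, which is less than one for large $t$. By \eqref{eq:marg} we have $\delta=y/t$, $D=P(\tau_1=0,\tau_2=1)$ and $m=\zeta'+D\geq\zeta$. Letting $t\to\infty$ and then $\e\to0$ in \eqref{eq:sharp} gives $\limsup tD\leq y/(e^{\zeta y/2}-1)$. In particular $m\to\zeta$.

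For the lower bound, condition on the Poisson points $(\xi_k)$ of the first species. Let $g,g_1,g_2,\dots$ be independent standard Gaussians, with expectation $\E_g$, and put
$$
W_k:=\xi_ke^{\sqrt tg_k-\zeta t/2}\,,\qquad F:=\sum_kW_k\,.
$$
Up to a common constant, the weights of the second species are multiplied by independent copies of $F$. By fact c) of Section \ref{sec:model},
\begin{equation}\label{eq:ratio}
D=(1-\zeta')\,\E\Big[\frac{\mathcal A_t}{\mathcal B_t}\Big]\,,\qquad\mathcal A_t:=\E_g\Big[F^{\zeta'-2}\sum_{k\neq k'}W_kW_{k'}\Big]\,,\qquad\mathcal B_t:=\E_gF^{\zeta'}\,.
\end{equation}
Let $\vartheta(s):=s^\zeta\,\#\{k:\xi_k>s\}$. Almost surely $\vartheta$ is bounded, vanishes for $s\geq\max_k\xi_k$, and tends to one as $s\to0$. Fix such a realisation. A Gaussian shift gives
$$
\nu_t(s):=\sum_k\PP_g(W_k>s)=s^{-\zeta}\,\E_g\,\vartheta\big(se^{-\zeta t/2-\sqrt tg}\big)\,.
$$
Thus $\nu_t(s)\to s^{-\zeta}$, while $\max_k\PP_g(W_k>s)\to0$. The $W_k$ are independent, so they converge to a Poisson process of intensity $\zeta s^{-\zeta-1}ds$. Moreover
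\begin{equation}\label{eq:small}
\E_g\sum_kW_k1_{\{W_k\leq s\}}\leq\int_0^s\nu_t\leq\frac{s^{1-\zeta}}{1-\zeta}\,\sup\vartheta\,,
\end{equation}
so the decreasing rearrangement of $(W_k)$ converges in law in $\ell^1$. We apply Fatou's lemma to $\mathcal A_t$. In the limit we use $F^{\zeta-2}=\Gamma(2-\zeta)^{-1}\int_0^\infty s^{1-\zeta}e^{-sF}ds$ and the Mecke formula, and find
\begin{equation}\label{eq:A}
\liminf_t\mathcal A_t\geq\frac1{\Gamma(2-\zeta)}\int_0^\infty s^{1-\zeta}\big(\zeta\,\Gamma(1-\zeta)s^{\zeta-1}\big)^2e^{-\Gamma(1-\zeta)s^\zeta}ds=\frac{\zeta}{1-\zeta}\,.
\end{equation}
In $\mathcal B_t$ we separate the terms $W_k\leq1$. Subadditivity of $s\mapsto s^{\zeta'}$ and \eqref{eq:small} give
$$
\mathcal B_t\leq O(1)+\zeta'\int_1^\infty s^{\zeta'-1}\nu_t(s)\,ds=O(1)+\zeta't\int_0^\infty e^{yu}\,\E_g\,\vartheta\big(e^{t(u-\zeta/2)-\sqrt tg}\big)\,du\,.
$$
The last expectation tends to $1$ for $u<\zeta/2$ and to $0$ for $u>\zeta/2$. It is bounded, and for $t\geq1$ and $u\geq\zeta/2$ it is at most $(\sup\vartheta)\,\PP_g(g\geq u-\zeta/2-|\log\max_k\xi_k|)$. By dominated convergence,
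\begin{equation}\label{eq:Bt}
\limsup_t\frac{\mathcal B_t}{t}\leq\zeta\int_0^{\zeta/2}e^{yu}\,du\,.
\end{equation}
Inserting \eqref{eq:A} and \eqref{eq:Bt} in \eqref{eq:ratio}, Fatou's lemma yields $\liminf tD\geq y/(e^{\zeta y/2}-1)$.

\smallskip
{\em Part ii).} The pair $(q_1,q_2)$ is exchangeable. For $0<h\leq s\leq1-h$ consider the block with $a_1=a_2=a:=\lceil Ks\rceil$ and $b_1=b_2=b:=\lceil K(s+h)\rceil$. Then $p_1=p_2$, $t\geq zh^2$ and $b\leq2a$. By \eqref{eq:marg}, $m\geq\zeta a/K\geq\zeta s$ and $m_i=\zeta b/K\leq2m$. Lemma \ref{L3} gives
\begin{equation}\label{eq:strip}
P(q_1\geq s+h,\ q_2<s)\leq\frac{C}{\zeta szh^2}\,.
\end{equation}
For $r\in\{1,\frac12,\frac14,\dots\}$ and $h>0$ let $E_{r,h}:=\{r/2<q_1\leq r,\ q_1-q_2\geq4h\}$. On this event take the multiple $s$ of $h$ that lies in $(q_1-2h,q_1-h]$. It satisfies $q_2<s$, $h\leq s\leq1-h$ and $r/4<s\leq r$. There are at most $r/h$ such multiples, so \eqref{eq:strip} gives $P(E_{r,h})\leq C/(\zeta zh^3)$.

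Moreover $E_{r,h}$ is empty if $r<1/K$, and otherwise $P(E_{r,h})\leq P(q_2<r)\leq2\zeta r$. By exchangeability,
$$
\int(q_1-q_2)^2\,dP\leq C\sum_r\int_0^\infty h\min\Big\{\zeta r,\frac1{\zeta zh^3}\Big\}\,dh\leq C\zeta^{-1/3}z^{-2/3}\sum_rr^{1/3}\,,
$$
and the last series converges.\qed

\end{document}
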